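# On the Complexity of Additively Approximating Stochastic Satisfiability at Bounded Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solvers for stochastic satisfiability (SSAT) borrow component decomposition from model counting, where small width guarantees efficiency. We determine what bounded pathwidth guarantees for SSAT when the quantifier order is unrelated to the decomposition and the value is wanted within a fixed additive error. Call an existential block followed by a randomized block a *stage*, and allow a final existential block. One stage takes quasi-linear time, while three stages are NP-hard at a constant pathwidth. Our main result is that two-stage formulas of length $N$ and fixed pathwidth $w$ can be approximated deterministically in time $2^{2^{O((\log N)^{1-c})}}=2^{N^{o(1)}}$, where $c=c(w)>0$. Unless NP is contained in subexponential time, this form is optimal: for large $w$ the best $c$ is $2^{-2^{\Theta(w)}}$, and the associated gap problem is neither in P nor NP-hard. With constant treewidth in place of pathwidth, two stages are already NP-hard.

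## 1 INTRODUCTION

Stochastic satisfiability [16] expresses planning under uncertainty by alternating between decisions and coin flips. Salmon and Poupart [18] gave explicit reductions between SSAT and flat partially observable Markov decision processes (POMDPs). They also built a solver, Prime, around component decomposition and caching. They motivate decomposition with the $2^{O(w)}$ bound that it yields for inference at treewidth $w$, and they propose combining it with the pruning used in POMDP solvers.

The $2^{O(w)}$ bound requires the solver to branch in the order suggested by the decomposition, which a quantifier prefix may forbid. For quantified Boolean formulas (QBF), this conflict is well understood. Bounded width alone does not help [2], but bounded width with a bounded number of quantifier blocks gives linear time [9]. For such SSAT formulas it is therefore easy to decide whether the value is exactly 0 or exactly 1. A planner, however, needs to estimate the value, or at least to tell $0.99$ from $0.01$.

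We settle this question for bounded pathwidth, the structure of a process with few states unrolled over time. Throughout, the width and the additive error are fixed, and a final existential block is allowed. Our contributions are:

1. an algorithm for two stages that combines decomposition with pruning and runs in time $2^{2^{O((\log N)^{1-c})}}$, or in quasi-linear time for one stage (Theorem 4),
2. a slightly superpolynomial reduction from 3-SAT to two stages that matches the form of this running time (Theorem 1),
3. NP-hardness for three stages at a constant pathwidth (Theorem 2),
4. NP-hardness for two stages at a constant treewidth (Theorem 3).

Suppose that NP is not contained in subexponential time. Then the first two results give a natural planning problem that is neither polynomial nor NP-hard (Corollary 1). The last two show that the algorithm extends neither to more stages nor to trees.

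## 2 BACKGROUND

### 2.1 Stochastic Satisfiability

We write $\mathsf R$ for the randomized quantifier. A *$k$-stage formula* has the form

$$\Phi=\exists X_1\,\mathsf RY_1\cdots\exists X_k\,\mathsf RY_k\,\exists U\;F,\tag{1}$$

where $F$ is in conjunctive normal form (CNF) and the blocks are disjoint, possibly empty, sets of Boolean variables. The randomized variables are independent and have rational probabilities written in binary. The final block $U$ is where the auxiliary variables of a CNF encoding normally go.

The value $\mathrm{val}(\Phi)$ is obtained from the truth value of $F$ by maximizing over existential variables and averaging over randomized ones, from the inside out. We write $N$ for the bit length of $\Phi$. Logarithms are in base 2.

For $0<\delta<1/2$, the *$\delta$-gap problem* is the promise problem of distinguishing $\mathrm{val}(\Phi)\ge1-\delta$ from $\mathrm{val}(\Phi)\le\delta$. NP-hardness refers to polynomial-time many-one reductions. We write $\mathrm{SUBEXP}=\bigcap_{\beta>0}\mathrm{DTIME}(2^{N^\beta})$.

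### 2.2 Width and Scans

A tree decomposition of $F$ is a tree whose nodes are sets of variables, called bags. Every clause must fit in some bag, and the bags containing any one variable must form a nonempty connected subtree. Its width is the largest bag size minus one. The *treewidth* of $F$ is the least possible width, and the *pathwidth* is the least possible width when the tree is a path. Neither depends on the quantifier prefix.

We use *scan* as a short name for an oblivious read-once branching program. A scan of width $D$ reads its variables once, in a fixed order. It keeps one of $D$ states, updates the state by a rule that may depend on the position, and accepts or rejects according to its last state.

**Lemma 1.** *(a) For fixed $w$, a CNF $F(V,U)$ of pathwidth at most $w$ can be converted in quasi-linear time into a scan of width $2^{2^{w+1}}$ that computes $\exists U\,F$ as a function of $V$.*

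*(b) A scan of width $D$ on $V$ can be converted in polynomial time into a CNF $F(V,U)$ of pathwidth at most $2\lceil\log D\rceil$ such that $\exists U\,F$ holds exactly when the scan accepts.*

This is standard (compare [6, 9]), and Appendix A.1 includes a proof. We also use the following theorem of Steinke, Vadhan and Wan.

**Fact 1** ([19], Theorem 1.5 of the arXiv version). *For every $D\ge2$ there is a constant $C_D$ with the following property. If $n\ge2$ and $g:\{0,1\}^n\to\{0,1\}$ is computed by a scan of width $D$, then for uniform $z$,*

$$\sum_{i=1}^n\big|\mathbb E[g(z)(2z_i-1)]\big|\le C_D(\log n)^{D-2}.$$

## 3 RELATED WORK

The running time of QBF algorithms for bounded width and bounded alternation is a tower of exponentials in the width [6, 9]. The corresponding reductions [11, 15] compare the addresses of distant variables one bit at a time, and each added block shrinks the width only logarithmically. We borrow their use of addresses. Randomization lets us reach constant width with a constant number of blocks, which is impossible for QBF unless P = NP.

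One-stage SSAT is a form of marginal MAP inference. Exact marginal MAP is NP-hard at bounded treewidth [17]. With bounded domains it has a fully polynomial approximation scheme whose exponent depends on the width [10]. That scheme extends to influence diagrams [14], but there the width counts the information available to each decision. It does not cover our two-stage formulas, where every variable of $X_2$ may depend on all of $Y_1$. We know of no published subexponential algorithm for this case.

Several of our tools come from other areas. Comparing two numbers through exponentially small probabilities goes back to Freivalds [12], and amplification by read-once formulas is as in Valiant [20]. Fact 1 descends from the coin theorem of Brody and Verbin [5], and we apply it through the edge relabeling used in [5, 8]. Lemma 6 uses the known fact that coverage functions have small sketches [3], which we prove by sampling in the style of Karp and Luby [13].

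The new step in our algorithm is Lemma 5. It shows that $n$ components can all be replaced by sketches of relative precision only $n^{-o(1)}$, without the $n$ errors adding up.

## 4 ENCODING SAT INTO NARROW SSAT

Let $\psi$ be a 3-CNF with no empty clause, at most $s$ variables and at most $s$ clauses. We describe each encoding as a scan and obtain a CNF from Lemma 1(b).

A choice among $m$ items is encoded by one flag per item. The first true flag marks the chosen item, and the last item is the default. Existential flags let the planner choose. Randomized flags with probabilities $\frac1m,\frac1{m-1},\dots,1$ give a uniform choice. A scan needs only a constant number of states to recognize the chosen item as it passes.

### 4.1 Comparing Distant Messages

A narrow scan cannot remember a message, but it can test two messages for equality in a weak sense. Fix integers $d,L\ge1$ and $K\ge2$. A message is a vector in $\{0,\dots,L\}^d$, and there are $2d$ *channels* $(i,\pm)$. A *station* is a group of randomized variables associated with one fixed message. It picks a channel uniformly and then fires with the following probability.

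| | channel $(i,+)$ | channel $(i,-)$ |
|---|---|---|
| left station for $\mu$ | $K^{-\mu_i}$ | $K^{\mu_i-L}$ |
| right station for $\nu$ | $K^{\nu_i-L}$ | $K^{-\nu_i}$ |

Our formulas contain many stations, and earlier choices make one left and one right station *active*. An *alarm* occurs if both active stations fire on the same channel. Its probability is

$$\rho(\mu,\nu)=\frac{K^{-L}}{4d^2}\sum_{i=1}^d\left(K^{\nu_i-\mu_i}+K^{\mu_i-\nu_i}\right).$$

Put $\rho_0=K^{-L}/(2d)$. Since $K+K^{-1}-2\ge K/4$,

$$\rho(\mu,\mu)=\rho_0,\qquad \rho(\mu,\nu)\ge\rho_0\Big(1+\frac K{8d}\Big)\quad\text{for }\mu\ne\nu.\tag{2}$$

For example, with $d=1$, $L=2$ and $K=10$, equal messages raise an alarm with probability $0.005$, and unequal messages with probability above $0.025$.

The scan verifies that there is no alarm as follows. Give the channels binary names. The scan first reads a *witness* from $U$, consisting of a bit position and a bit value. It passes the test if an active station does not fire, or if the left channel has that value at that position and the right channel does not. A successful witness exists exactly when there is no alarm.

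The scan stores only the witness and a constant number of further bits. The test therefore multiplies its width by $O(\log 2d)$, whatever $K$ and $L$ are.

### 4.2 SAT ⇒ Two Stages

Give the literals of $\psi$ distinct names of $\ell=\lceil\log 2s\rceil$ bits. The messages are the $2\ell$ pairs $(i,\beta)$ consisting of a position and a bit. We encode them as distinct vectors, with $L=\lceil(2\ell)^{1/d}\rceil$.

- **$X_1$:** The planner chooses an assignment $x$ and one literal $a_j$ from each clause $C_j$.
- **$Y_1$:** A clause $C_j$ and a literal $b$ are chosen uniformly and independently.
- **$X_2$:** The planner chooses two messages. The left message $(i,\beta)$ is legal if bit $i$ of $a_j$ is $\beta$. The right message $(i',\beta')$ is legal if $b$ is true under $x$, or if bit $i'$ of $b$ is not $\beta'$.
- **$Y_2$:** The stations for these two messages are run.

The scan accepts if both messages are legal and the test passes. It reads the witness, then a table of clauses, and then a table of variables.

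- The entry for $C_j$ holds its $Y_1$ flag and the flags that choose $a_j$. These are followed by an $X_2$ flag and a left station for each message.
- The entry for a variable holds its value under $x$. For each of its two literals, it then holds a $Y_1$ flag, followed by an $X_2$ flag and a right station for each message.

Legality is checked inside the chosen entry, using either the position of $a_j$ within $C_j$ or the value of the current variable. The scan never stores $j$, $b$ or a message, so its width is $O(\log 2d)$.

If $\psi$ is satisfiable, the planner can always send equal messages. Otherwise the messages must sometimes differ. A conjunction of many copies turns this into a constant gap.

**Theorem 1.** *Fix $d\ge1$ and $0<\delta<1/2$. In time $2^{O((\log s)^{1+1/d})}$, the formula $\psi$ can be converted into a two-stage formula of value at least $1-\delta$ if $\psi$ is satisfiable and at most $\delta$ otherwise. Its pathwidth is at most $2\log\log 4d+C$ for an absolute constant $C$.*

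Appendix A.2 proves the three theorems of this section.

### 4.3 SAT ⇒ Three Stages

The previous reduction is superpolynomial because cheating is rarely exposed, so $K$ must grow with $s$. A third stage allows a constant $K$.

By the PCP theorem [1], there is a $\theta>0$ such that it is NP-hard to distinguish satisfiable 3-CNFs from those in which every assignment violates at least a $\theta$ fraction of the clauses. Give the literals names of $\ell=O(\log s)$ bits, any two of which differ in at least $\ell/4$ positions. Take $d=1$ and $L=2\ell$.

- **$X_1$, $Y_1$:** The planner chooses $x$, and a clause $C_j$ is drawn uniformly.
- **$X_2$:** The planner chooses $a\in C_j$ in the clause table and a literal $b$ in the variable table. The choice is legal if $b$ is true under $x$.
- **$Y_2$:** A position $i$ is drawn uniformly, using flags inside the entry for $C_j$. The left message is $(i,\text{bit }i\text{ of }a)$.
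- **$X_3$:** The planner chooses $i'$ inside the entry for $b$. The right message is $(i',\text{bit }i'\text{ of }b)$.
- **$Y_3$:** The two stations are run.

Each flag for a position is followed by the stations for that position. The scan accepts if $b$ is legal and the test passes, and it has constant width.

**Theorem 2.** *There is a constant $w_0$ such that, for every fixed $0<\delta<1/2$, the $\delta$-gap problem is NP-hard for three-stage formulas of pathwidth at most $w_0$.*

### 4.4 SAT ⇒ Two Stages on a Tree

With $d=1$ and $K=2$, one copy of the formula in Section 4.2 has an inverse polynomial gap around a known threshold. A tree of majority gates amplifies this gap while keeping the treewidth constant.

**Theorem 3.** *There is a constant $w_1$ such that, for every fixed $0<\delta<1/2$, the $\delta$-gap problem is NP-hard for two-stage formulas of treewidth at most $w_1$.*

## 5 APPROXIMATE SSAT SOLVER

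Fix $w$ and a rational $0<\varepsilon<1$. Constants in this section may depend on both.

### 5.1 Solver Overview

Lemma 1(a) eliminates $U$ from a two-stage formula and leaves a scan of width $D=2^{2^{w+1}}$. Pad it with dummy variables so that it has $n=2^h=O(N)$ layers, with $n$ above a sufficiently large constant. Let the row vector $b_0$ indicate the start state and the column vector $f$ indicate the accepting states.

A *menu* is a nonempty finite set of $D\times D$ stochastic matrices. It lists the options left to the second-stage planner. A *profile* is a finitely supported probability distribution on menus. For independent menus $A_t\sim\pi_t$, define

$$J(\pi_1,\dots,\pi_B)=\mathbb E\max_{M_1\in A_1,\dots,M_B\in A_B}b_0M_1\cdots M_Bf.\tag{3}$$

A layer with transition matrices $T^0,T^1$ receives a profile according to the block of its variable:

- **$X_1$, with value $x$:** the single menu $\{T^x\}$.
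- **$Y_1$, with probability $p$:** the menu $\{T^1\}$ with probability $p$, and $\{T^0\}$ otherwise.
- **$X_2$:** the single menu $\{T^0,T^1\}$.
- **$Y_2$, with probability $p$:** the single menu $\{pT^1+(1-p)T^0\}$.

Then $\mathrm{val}(\Phi)$ is the maximum of $J$ over assignments to $X_1$.

Algorithm 1 splits the layers in half and combines the profiles found for the two halves. It prunes after each combination, as incremental pruning does with $\alpha$-vectors [7]. We run it on all $n$ layers and output the largest $J(\pi)$ in the returned list. Rounding, the operation $*$ and covering are defined below.

**Algorithm 1** Compute a list of profiles for an interval of layers.

```
1: procedure SOLVE(I)
2:     if I is a single layer then
3:         return its one or two profiles, with all matrices rounded
4:     P1 ← SOLVE(left half of I)
5:     P2 ← SOLVE(right half of I)
6:     P ← empty list
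7:     for π1 in P1 and π2 in P2 do
8:         if no member of P covers π1 * π2 then
9:             append π1 * π2 to P
10:    return P
```

The parameters are

$$c=\frac1{D^2+1},\quad L=\lceil h^c\rceil,\quad K=2^{\lceil 2h/L\rceil},\quad\zeta=K^{-L},\quad\Lambda=h^{D^2},\quad\eta=\frac{\varepsilon}{8(h+1)DK\Lambda}.\tag{4}$$

Note that $\zeta\le n^{-2}$ and $D\eta\le1/2$.

### 5.2 Rounding

For stochastic matrices $M_1,\dots,M_B$ with $B\le n$, consider the beliefs $b_t=b_0M_1\cdots M_t$ and the $\alpha$-vectors $\alpha_t=M_{t+1}\cdots M_Bf$. The *influence* of step $t$ is

$$I_t=\sum_{q,q'}b_{t-1}(q)\,M_t(q,q')\,\big|\alpha_t(q')-\alpha_{t-1}(q)\big|.$$

**Lemma 2.** *For every such sequence, $\sum_tI_t\le\Lambda$.*

**Lemma 3.** *If $\Delta$ has zero row sums and $|\Delta|\le\kappa M_t+\xi$ entrywise, where $\kappa,\xi\ge0$, then $|b_{t-1}\Delta\alpha_t|\le\kappa I_t+D\xi$.*

Lemma 2 is where we use the fact that the decomposition is a path.

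Call $0$ and the powers of $1-\eta$ in $[\zeta,1]$ *grid values*. Let $\mathcal G$ be the set of stochastic matrices in which each row has at most one entry that is not a grid value. Its size satisfies

$$W=|\mathcal G|\le D^D\big(2+\eta^{-1}\ln(1/\zeta)\big)^{D^2}.\tag{5}$$

To obtain the rounded matrix $\mathrm{rd}(M)\in\mathcal G$, set aside one largest entry in each row. Round the other entries down to grid values, and add the lost mass to the entry set aside.

**Lemma 4.** *Replacing every $M_t$ by $\mathrm{rd}(M_t)$ changes $b_0M_1\cdots M_Bf$ by at most $E_1=2D\eta\Lambda+2nD^2\zeta$.*

The profile $\pi*\pi'$ is the distribution of the menu $\{\mathrm{rd}(MM'):M\in A,\ M'\in A'\}$, where $A\sim\pi$ and $A'\sim\pi'$ are independent.

### 5.3 Pruning

All menus in this subsection are subsets of $\mathcal G$. We classify them by a second, much coarser rounding.

- The *magnitude* of an entry is $j\in\{0,\dots,L-1\}$ if the entry lies in $(K^{-j-1},K^{-j}]$, and $L$ if the entry is at most $\zeta$.
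- The *signature of a matrix* is its array of magnitudes.
- The *signature of a menu* is the set of signatures of its members.

There are at most $S=2^{(L+1)^{D^2}}$ menu signatures. We identify a signature $\sigma$ with the family of all menus that have it, and ignore empty families. For $G\subseteq\mathcal G$, let

$$H_\pi(\sigma,G)=\Pr_{A\sim\pi}[A\in\sigma\text{ and }A\cap G\neq\emptyset].$$

We say that $\pi'$ *covers* $\pi$ if, for all $\sigma$ and $G$,

$$|\pi'(\sigma)-\pi(\sigma)|\le\zeta/S,\qquad H_{\pi'}(\sigma,G)\ge(1-\eta)H_\pi(\sigma,G)-\zeta/S.\tag{6}$$

Thus the probabilities of the few signatures are kept almost exactly, while detail within a signature is kept only to relative precision $\eta$. The next two lemmas show that this loses little value and leaves short lists.

**Lemma 5.** *If $B\le n$ and $\pi'_t$ covers $\pi_t$ for every $t$, then*

$$J(\pi_1',\dots,\pi_B')\ge J(\pi_1,\dots,\pi_B)-E_2,\qquad E_2=2\eta K\Lambda+4nD\zeta.$$

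**Lemma 6.** *A list in which no profile is covered by an earlier one has length at most $2^{\mathrm{poly}(S,\,W,\,1/\eta,\,\log(1/\zeta))}$.*

The choice of $L$ in (4) balances the number $S$ of signatures against their coarseness $K$.

**Theorem 4.** *Fix $w$ and $\varepsilon>0$, and let $c=1/(2^{2^{w+2}}+1)$. The value of a two-stage formula of pathwidth at most $w$ can be computed within additive error $\varepsilon$ in deterministic time*

$$2^{2^{O((\log N)^{1-c})}}.$$

*For one-stage formulas of pathwidth at most $w$, time $N(\log N)^{O(1)}$ suffices.*

Appendix A.3 proves Lemmas 2–6 and Theorem 4.

### 5.4 Discussion

The algorithm and the reduction reflect the same tradeoff. Between $1$ and $1/\mathrm{poly}(N)$ there is room for about $\log N/\log K$ probability scales separated by a factor $K$. The reduction stores one digit of a message in the choice of a scale. The algorithm records the scales exactly and shows that everything finer can be sketched.

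**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ and fix $0<\delta<1/2$. For every sufficiently large fixed $w$, the $\delta$-gap problem for two-stage formulas of pathwidth at most $w$ is neither solvable in polynomial time nor NP-hard. Moreover, let $c^*(w)$ be the supremum of those $c\in(0,1)$ for which it can be solved in deterministic time $2^{2^{O((\log N)^{1-c})}}$. Then $c^*(w)=2^{-2^{\Theta(w)}}$.*

The proof is in Appendix A.4.

These results concern additive error, so they say nothing useful about encodings that scale the value down exponentially. The lower bounds use the final block $U$. The constants in Theorem 4 are far too large for a practical solver.

## 6 CONCLUSION

At bounded pathwidth, the cost of approximating SSAT within a fixed additive error depends on the number of stages in a way that has no counterpart in QBF. One stage takes quasi-linear time. At a sufficiently large constant width, three stages are NP-hard, and two stages are neither polynomial nor NP-hard unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

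It remains open how small the widths in the lower bounds can be, and what happens without the final existential block. It would also be interesting to know whether pruning by signatures helps in flat POMDPs, where decisions and observations alternate at every step.

## A PROOFS

### A.1 Scans and Composition

**Proof of Lemma 1.** (a) Compute a path decomposition of width at most $w$, which takes linear time for fixed $w$ [4]. Traverse it, introducing and forgetting one variable at a time. Read each variable of $V$ when it is introduced, and check each clause at a bag that contains its variables.

The state is a set of assignments to the current bag. An assignment belongs to it if it extends to all variables introduced so far, in agreement with the values read and the clauses checked. A forgotten variable never returns, so each step determines the new state from the old state and the value read, if any. There are at most $2^{2^{w+1}}$ states. Absorb the steps that read nothing into neighboring transitions, and accept if the last set is nonempty.

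(b) Let $U$ contain $\lceil\log D\rceil$ state bits for each boundary between layers and for the two ends. Add clauses that enforce the start state, each transition, and acceptance. Each bag consists of one input variable and the state bits on both sides of it. ∎

The next lemma extends the product rule for components used in [18].

**Lemma 7.** *Let $\Phi_1,\dots,\Phi_r$ be $k$-stage formulas on disjoint variables, and let $o_i$ be the truth value of $\exists U_i\,F_i$. Let $g:\{0,1\}^r\to[0,1]$ be nondecreasing, with multilinear extension $\hat g$. If the prefixes are merged block by block and the payoff is $g(o_1,\dots,o_r)$, then the value is $\hat g(\mathrm{val}(\Phi_1),\dots,\mathrm{val}(\Phi_r))$.*

**Proof.** Eliminate the variables from the inside out. Each variable affects only one argument of $\hat g$. On $[0,1]^r$, the function $\hat g$ is affine and nondecreasing in that argument, so it commutes with both averaging and maximizing. ∎

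### A.2 The Reductions

We will show that one copy of each construction satisfies

$$\mathrm{val}=1-\rho_0\ \text{ in the yes case},\qquad\mathrm{val}\le1-\rho_0\Big(1+\frac{pK}{8d}\Big)\ \text{ in the no case},\tag{7}$$

for some $p\in(0,1]$ that does not depend on $K$. By (2), two facts suffice. In the yes case, the planner can always play legally with equal messages. In the no case, every strategy produces an illegal choice or unequal messages with probability at least $p$.

Given (7), set $K=\lceil16d/(p\delta^2)\rceil$ and take the conjunction of $r=\lfloor\delta/\rho_0\rfloor$ disjoint copies. This leaves the pathwidth unchanged. Since $\rho_0\le1/K\le\delta$, we have $\delta/2\le r\rho_0\le\delta$.

By Lemma 7, the values of the copies multiply. In the yes case the product is at least $1-r\rho_0\ge1-\delta$. In the no case it is at most $\exp(-2r\rho_0/\delta^2)\le e^{-1/\delta}\le\delta$. The number of copies is at most $2dK^L$.

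**Proof of Theorem 1.** Suppose that $x$ satisfies $\psi$, and choose every $a_j$ to be true under $x$. If the random literal $b$ is true, the planner repeats any legal left message on the right. If $b$ is false, then $b\ne a_j$, so their names differ at some position $i$. The message $(i,\text{bit }i\text{ of }a_j)$ is then legal on both sides.

Suppose that $\psi$ is unsatisfiable. Whatever the planner chooses in $X_1$, some $a_j$ is false. With probability at least $p=1/(2s^2)$, block $Y_1$ selects this $j$ together with $b=a_j$. No message is then legal on both sides. This proves (7).

Here $K=O(s^2)$ and $L=O((\log s)^{1/d})$, so $r=2^{O((\log s)^{1+1/d})}$. Each copy is constructed in polynomial time. The bound on the pathwidth follows from Lemma 1(b), since the scan has width $O(\log 2d)$ with an absolute constant. ∎

**Proof of Theorem 2.** Let $\ell=\lceil8\ln 2s\rceil$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}\le1/(2s)$ of all $\ell$-bit strings. The names can therefore be chosen greedily, in time polynomial in $s$.

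If $x$ satisfies $\psi$, the planner chooses a true literal $a\in C_j$, and then $b=a$ and $i'=i$. The messages are equal.

In the no case, $C_j$ is violated with probability at least $\theta$. Then $a$ is false, so either $b$ is illegal or $b\ne a$. If $b\neq a$, the names differ at $i$ with probability at least $1/4$, and then no choice of $i'$ makes the messages equal.

Hence (7) holds with $p=\theta/4$. Now $K$ is a constant, so $r\le2K^{2\ell}$ is polynomial in $s$. ∎

**Proof of Theorem 3.** Use the construction of Section 4.2 with $d=1$, $K=2$ and $p=1/(2s^2)$. Put $\gamma=p\rho_0/8$ and $\tau=1-\rho_0-\gamma$. Since $\rho_0=2^{-2\ell-1}$, the number $1/\gamma$ is polynomial in $s$. By (7), one copy has value $\tau+\gamma$ in the yes case and at most $\tau-\gamma$ in the no case.

A *leaf gate* uses a fresh fair coin to select between the outcome $o_i$ of a fresh copy and a fresh coin of probability $1-\tau$. Both coins belong to $Y_2$. The value of a leaf gate is $(1+\gamma)/2$ in the yes case and at most $(1-\gamma)/2$ in the no case.

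Combine leaf gates in a complete ternary tree of majority gates. After averaging over the leaf coins, the output is nondecreasing in the $o_i$. By Lemma 7, each level applies $\varphi(x)=3x^2-2x^3$ to the value. The map $\varphi$ is increasing on $[0,1]$ and satisfies $\varphi(1-x)=1-\varphi(x)$. For $0\le z\le1/4$,

$$\varphi(\tfrac12+z)\ge\tfrac12+\tfrac{11}8z,\qquad\varphi(z)\le\tfrac34z.$$

Depth $O(\log(1/\gamma)+\log(1/\delta))$ therefore gives the required gap, with polynomially many copies.

To express this in CNF, add a variable $u_i$ to $U$ for each copy, and append $\neg u_i$ to every clause of that copy. Then $u_i$ can be true only if $o_i$ is true. Add a variable in $U$ and defining clauses for each gate, using $u_i$ in place of $o_i$, and require the root to be true. By monotonicity, these clauses can be satisfied exactly when the tree accepts the outcomes $o_i$.

Finally, add $u_i$ to every bag of copy $i$. Give each gate a bag containing its output and its three inputs, and connect the bags along the tree. The result is a tree decomposition of constant width. ∎

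### A.3 The Solver

**Proof of Lemma 2.** First replace each matrix by a stochastic matrix whose entries are dyadic with $O(\log n)$ bits, changing each row by at most $g=1/(3n^2)$ in $\ell_1$ norm. Each joint distribution $b_{t-1}(q)M_t(q,q')$ changes by at most $ng$ in $\ell_1$ norm. Each entry of each $\alpha_t$ changes by at most $ng$. Thus $\sum_tI_t$ changes by at most $3n^2g=1$.

A scan of fair bits can simulate the new chain. From state $q$, it reads an $O(\log n)$-bit integer, most significant bit first, and compares it with $D-1$ thresholds that determine the next state. After any prefix, either the next state is already determined, or the remaining interval of integers is one of at most $D-1$ intervals split by a threshold. So $D+D(D-1)=D^2$ states suffice, and the scan has length $O(n\log n)$.

Let $Z_i$ be the conditional probability that this scan accepts, given its first $i$ bits. When the simulation of step $t$ ends in state $q_t$, this probability is $\alpha_t(q_t)$. Since $I_t=\mathbb E|\alpha_t(q_t)-\alpha_{t-1}(q_{t-1})|$, the triangle inequality gives

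$$\sum_tI_t\le\sum_i\mathbb E|Z_i-Z_{i-1}|.$$

At every state of every layer, swap the two edge labels if necessary so that the 1-edge leads to the successor with the larger acceptance probability. This does not change the Markov chain on states. If $g'$ is the function computed by the relabeled scan, then

$$\mathbb E|Z_i-Z_{i-1}|=\mathbb E[g'(z)(2z_i-1)],$$

because both sides equal half the expected difference between the acceptance probabilities of the two successors.

Fact 1 now bounds the original sum by $1+O(h^{D^2-2})$. This is at most $\Lambda$ for sufficiently large $n$. ∎

**Proof of Lemma 3.** Since the rows of $\Delta$ sum to zero,

$$b_{t-1}\Delta\alpha_t=\sum_{q,q'}b_{t-1}(q)\,\Delta(q,q')\big(\alpha_t(q')-\alpha_{t-1}(q)\big).$$

Take absolute values, and use the fact that all entries of the $\alpha$-vectors lie in $[0,1]$. ∎

**Proof of Lemma 4.** An entry $a$ that is rounded down loses at most $\eta a+\zeta$. The entry set aside is at least $1/D$ and gains at most $\eta+D\zeta$. Hence $\Delta_t=\mathrm{rd}(M_t)-M_t$ satisfies $|\Delta_t|\le D\eta M_t+D\zeta$.

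For $\lambda\in[0,1]$, the matrix $M_t^\lambda=M_t+\lambda\Delta_t$ is stochastic. From $M_t\le M_t^\lambda+|\Delta_t|$ and $D\eta\le1/2$, we get

$$|\Delta_t|\le2D\eta M_t^\lambda+2D\zeta.$$

The derivative of $b_0M_1^\lambda\cdots M_B^\lambda f$ with respect to $\lambda$ is $\sum_tb^\lambda_{t-1}\Delta_t\alpha^\lambda_t$. Lemmas 2 and 3, applied to the matrices $M_t^\lambda$, bound its absolute value by $E_1$. Integrate over $\lambda$. ∎

**Proof of Lemma 5.** Let $V(A_1,\dots,A_B)$ denote the maximum in (3). Let $\mathrm{drop}_t(A_1,\dots,A_B)\ge0$ be the largest decrease in $V$ that can be caused by replacing $A_t$ alone with a menu of the same signature.

*Step 1: the drops have a small sum.* Fix the menus, and choose matrices $M_t\in A_t$ that attain $V$. Any menu with the signature of $A_t$ contains a matrix $M'$ with the signature of $M_t$. Such a matrix satisfies $|M'-M_t|\le KM_t+\zeta$ entrywise.

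By Lemma 3, using $M'$ at step $t$ and keeping the other matrices loses at most $KI_t+D\zeta$. All the influences $I_t$ refer to the same sequence $M_1,\dots,M_B$. Lemma 2 therefore gives, for every choice of menus,

$$\sum_t\mathrm{drop}_t\le K\Lambda+nD\zeta.\tag{8}$$

*Step 2: changing one profile.* Fix $t$ and all menus other than $A_t$. Then $V=\max_{M\in A_t}g(M)$ for some function $g:\mathcal G\to[0,1]$. Let $m_\sigma$ be the minimum of $V$ over all $A_t\in\sigma$, so that $\mathrm{drop}_t=V-m_\sigma$ whenever $A_t\in\sigma$.

We have $V>\tau$ exactly when $A_t$ meets the set $\{g>\tau\}$. Hence, for any profile $\pi$ and $A_t\sim\pi$,

$$\mathbb E_\pi V=\sum_\sigma\pi(\sigma)m_\sigma+\mathbb E_\pi\mathrm{drop}_t,\qquad\mathbb E_\pi\mathrm{drop}_t=\sum_\sigma\int_{m_\sigma}^1H_\pi(\sigma,\{g>\tau\})\,d\tau.\tag{9}$$

By (6) and (9),

$$\mathbb E_{\pi'_t}V-\mathbb E_{\pi_t}V\ge-\eta\,\mathbb E_{\pi_t}\mathrm{drop}_t-2\zeta.$$

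For $\lambda\in[0,1]$, the mixture $\pi_t^\lambda=(1-\lambda)\pi_t+\lambda\pi_t'$ also covers $\pi_t$. So (9) gives $\mathbb E_{\pi_t^\lambda}\mathrm{drop}_t\ge(1-\eta)\mathbb E_{\pi_t}\mathrm{drop}_t-\zeta$. Since $\eta\le1/2$, we conclude that

$$\mathbb E_{\pi'_t}V-\mathbb E_{\pi_t}V\ge-2\eta\,\mathbb E_{\pi_t^\lambda}\mathrm{drop}_t-3\zeta.\tag{10}$$

*Step 3: changing all profiles together.* The function $J$ is multilinear in the profiles. The derivative of $J(\pi_1^\lambda,\dots,\pi_B^\lambda)$ is therefore the sum over $t$ of the left side of (10), averaged over the other menus drawn from their mixtures.

After this averaging, all the drops on the right side are evaluated under the same product distribution. By (8), the derivative is at least

$$-2\eta(K\Lambda+nD\zeta)-3n\zeta\ge-E_2.$$

Integrating over $\lambda$ completes the proof. ∎

**Proof of Lemma 6.** We assign each profile a short sketch, in such a way that profiles with the same sketch cover each other.

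Fix $\pi$ and a signature $\sigma$ with $\pi(\sigma)>0$, and write $H(G)=H_\pi(\sigma,G)$. For each $A\in\sigma$ with $\pi(A)>0$, let $u(A)=\min_{M\in A}H(\{M\})$, which is positive. Summing over these menus,

$$Z:=\sum_A\frac{\pi(A)}{u(A)}\le\sum_{M:\,H(\{M\})>0}\ \sum_{A\ni M}\frac{\pi(A)}{H(\{M\})}\le W.$$

Draw $m=\lceil12W(W+2)/\eta^2\rceil$ menus independently, choosing $A$ with probability $\pi(A)/(Zu(A))$ and giving it weight $Zu(A)/m\le1$. Let $\tilde H(G)$ be the total weight of the drawn menus that meet $G$. Its expectation is $H(G)$.

If $A$ meets $G$, then $u(A)\le H(G)$. Each draw thus contributes between $0$ and $WH(G)/m$ to $\tilde H(G)$. The Chernoff bound gives

$$\Pr\big[|\tilde H(G)-H(G)|>\tfrac\eta2H(G)\big]\le2e^{-\eta^2m/(12W)}<2^{-W}.$$

Some sample is therefore accurate for all $2^W$ sets $G$. Fix one, and round its weights down to multiples of $\zeta/(Sm)$. Then, for every $G$,

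$$(1-\tfrac\eta2)H(G)-\zeta/S\le\tilde H(G)\le(1+\tfrac\eta2)H(G).\tag{11}$$

If $\pi(\sigma)=0$, the empty sample satisfies (11).

For each $\sigma$, the sketch records this weighted sample, together with $\pi(\sigma)$ rounded down to a multiple of $\zeta/S$. It takes $O\big(Sm(W+\log(Sm/\zeta))\big)$ bits.

Two profiles with the same sketch satisfy (6), by (11) and the inequality $(1-\eta/2)/(1+\eta/2)\ge1-\eta$. All profiles in the list must therefore have different sketches. The sketches serve only for this count, and the algorithm never computes them. ∎

**Proof of Theorem 4.** We may assume that $\varepsilon$ is rational and less than 1.

*Accuracy.* Lemma 4 holds for every choice of matrices, so its bound survives taking maxima and expectations. Rounding all the layer profiles therefore changes $J$ by at most $E_1$. So does replacing a sequence of profiles by $\pi_1*\pi_2,\ \pi_3*\pi_4,\dots$, since this rounds the products of adjacent matrices.

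Every profile in the final list arises from some assignment to $X_1$ through $h+1$ such operations. The output is thus at most $\mathrm{val}(\Phi)+(h+1)E_1$.

Conversely, start from the rounded layer profiles of an optimal assignment. At each of the $h$ levels, combine adjacent profiles, and then replace each result by a retained profile that covers it. Such a profile exists by line 8 of Algorithm 1, since every profile covers itself. By Lemmas 4 and 5, each level loses at most $E_1+E_2$.

For sufficiently large $n$, the error in either direction is therefore at most

$$(h+1)(E_1+E_2)\le4(h+1)DK\eta\Lambda+6(h+1)nD^2\zeta\le\frac\varepsilon2+\frac{6(h+1)D^2}{n}\le\varepsilon.$$

*Running time.* Since $cD^2=1-c$, both $\log S$ and $\log K$ are $O(h^{1-c})$. Also, $\log(1/\zeta)=O(h)$. By (4) and (5), $1/\eta$ and $W$ are $2^{O(h^{1-c})}$. Lemma 6 then bounds the length of every list by $2^{2^{O(h^{1-c})}}$.

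A profile is a table of at most $2^W$ rational probabilities. Their denominators divide the product of the denominators in $Y_1$, so they have $O(N)$ bits. Computing $*$, testing (6) and evaluating $J(\pi)$ each take time polynomial in $N$, $S$, $1/\eta$ and $2^W$. Since $h\le\log N+O(1)$, the stated bound follows.

*One stage.* Regard the formula as a two-stage formula with $X_1$ and $Y_1$ empty. Every list then consists of one profile supported on one menu, and nothing is pruned. Only the error $(h+1)E_1$ remains, so we may take $\zeta=n^{-2}$ and $\eta=\varepsilon/(8(h+1)D\Lambda)$.

Both $W$ and the bit lengths of the grid values are now $(\log n)^{O(1)}$. The algorithm performs $n-1$ combinations, each with at most $W^2$ matrix products. ∎

### A.4 Proof of Corollary 1

Theorem 4, with $\varepsilon<1/2-\delta$, solves the gap problem in time $2^{N^{o(1)}}$. If the problem were NP-hard, every language in NP would be in SUBEXP. The same theorem gives $c^*(w)\ge1/(2^{2^{w+2}}+1)$.

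For large $w$, Theorem 1 applies with some $d\ge2^{2^{w/2-O(1)}}$. Suppose that the gap problem could be solved in time $2^{2^{O((\log N)^{1-c})}}$ with $1/(d+1)<c<1$. Then $(1+1/d)(1-c)<1$, so the reduction would solve 3-SAT in time $2^{2^{o(\log s)}}=2^{s^{o(1)}}$. This contradicts the assumption.

Hence $c^*(w)\le1/(d+1)$, and in particular the problem has no polynomial-time algorithm. The two bounds together give $c^*(w)=2^{-2^{\Theta(w)}}$. ∎
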